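\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\title{Assigning Four or More Treatments From Stated Preferences: Sharp Minimax Regret Rates Under a Bounded Preference Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policymaker assigns one of $K$ treatments by a lottery that depends on stated preferences, and individuals answer so as to maximize expected utility. We determine, up to constant factors, how much welfare must be lost when the rule is learned from an experiment with $n$ participants. Suppose that $K\ge4$ is fixed, outcomes are bounded, and normalized utility vectors have a density with a given bound. Then the minimax regret relative to the best of all rules is of order $\sqrt{\log n/n}$ for $K=4$ and $n^{-1/(K-2)}$ for $K\ge5$. A strictly strategy-proof trial followed by one linear program attains these rates, and observing every participant's true preference and all potential outcomes would not improve them. If the density-weighted conditional mean outcomes are also H\"older smooth of order $s$, the rate is unchanged for $K=4$ and becomes $n^{-(s+1)/(2s+K-2)}$ for $K\ge5$. The root-$n$ regret known for two treatments is thus unattainable from four treatments on. The exact logarithmic factor comes from an inequality that reduces gradients of planar convex functions to affine images of Lipschitz functions.
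\end{abstract}

\section{Introduction}

How well a treatment works can depend on how much its recipient wants it. A policymaker therefore has a reason to ask about preferences before assigning treatments, and individuals who know the assignment rule have a reason to answer strategically. Kido (2023) solves this problem for two treatments. That study finds the welfare-maximizing individualized treatment rule (ITR), identifies it with a strictly strategy-proof randomized controlled trial (SSP-RCT), and gives a statistical treatment rule (STR) whose maximum regret is $O(n^{-1/2})$. It leaves the case of more treatments open.

With two treatments, a ranking determines how an individual compares any two lotteries, and one of three simple rules is always optimal. With $K$ treatments, choices among lotteries depend on the intensity of preferences. The preference type has $K-2$ dimensions, and the policymaker may offer any set of lotteries. Can the best of all these rules be learned from an experiment, and how large must the experiment be?

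This study answers the question for every fixed $K\ge4$, assuming expected utility maximization, bounded outcomes, and a bound on the density of types. Let $s\ge0$ be the H\"older smoothness of the density-weighted conditional mean outcomes, where $s=0$ means that no smoothness is assumed. Theorem~\ref{thm:main} shows that the minimax regret is of exact order
\begin{equation}\label{eq:rate}
r_n=\begin{cases}
\sqrt{\log n/n}&\text{if }K=4,\\
n^{-(s+1)/(2s+K-2)}&\text{if }K\ge5.
\end{cases}
\end{equation}

The result has three implications. First, four is the smallest number of treatments at which root-$n$ regret fails, and no finite degree of smoothness restores it. Second, the rate loses nothing from having to elicit preferences in the experiment. The upper bound uses a single SSP-RCT, whereas the lower bound lets the policymaker see true types and all potential outcomes. Third, the incentive constraints alone prevent overfitting. Maximizing empirical welfare over all strategy-proof rules is a linear program with no tuning parameter, and it is rate optimal when $K=4$ or $s=0$. Proposition~\ref{prop:impossible} shows that the density bound cannot simply be dropped.

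The hardest case is $K=4$. Strategy-proof rules are gradients of convex functions, and their entropy integral gives only $\log n/\sqrt n$. For Lipschitz functions in the plane, a Fourier argument improves the logarithm to its square root. That argument does not apply to strategy-proof rules, which can jump across curves of indifferent types. Lemma~\ref{lem:key} closes the gap. It shows that a linear functional that is small on all suitably normalized affine images of Lipschitz functions is also small on all bounded gradients of convex functions.

\paragraph{Related Literature}
The closest work is Kido (2023), from which we take the problem and the idea of the SSP-RCT. The regret criterion is that of Manski (2004). Kitagawa and Tetenov (2018) and Zhou et al.\ (2023) obtain root-$n$ regret with observed covariates and a policy class of limited complexity. Munro (2020) studies covariates that can be manipulated at a cost. Kaji (2026) uses report-dependent lotteries in multi-arm trials to elicit the favorite arm and target local average treatment effects.

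With a known population, our model is a multidimensional delegation problem; see Kleiner (2022). Lahr and Niemeyer (2024) show that the extreme points of the set of incentive-compatible mechanisms are tractable for one-dimensional types but dense in a large class of mechanisms for multidimensional types. This is a reason to look for a learning guarantee instead of a formula. Dughmi et al.\ (2014) and Balcan and Beyhaghi (2023) study the learning of menus of priced lotteries. There, discounts can protect revenue when a menu is rounded, a device that is unavailable without money. We are not aware of earlier minimax rates for the problem studied here.

The rates in \eqref{eq:rate} also occur in random matching (Ajtai et al., 1984) and, for $K\ge5$, in density estimation under the Wasserstein-1 distance (Niles-Weed and Berthet, 2022). In those problems the test functions are Lipschitz. We borrow the Fourier argument of Bobkov and Ledoux (2021) and the Lipschitz truncation method of Acerbi and Fusco (1984). Our lower bound for $K=4$ adapts the idea, used by Ambrosio et al.\ (2019), of passing from a Sobolev test function to one with bounded derivatives.

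\paragraph{Organization of Paper}
Section~\ref{sec:model} gives the model and measures the size of the class of strategy-proof rules. Section~\ref{sec:data} presents the experiment, the STRs, and the matching bounds. Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the proofs.

\section{Treatment Assignment Problems With Many Treatments}\label{sec:model}

\subsection{Model}

The treatments are $1,\dots,K$. Let $\Delta\subset\R^K$ be the set of lotteries over them, and let $\bar p$ be the uniform lottery. Individual $i$ has potential outcomes $Y_i=(Y_i(1),\dots,Y_i(K))$ and a nonconstant vector of utilities. Positive affine changes of utility do not affect choices, so we normalize this vector to lie in the unit sphere $\Sp$ of $V=\{u\in\R^K:\sum_du_d=0\}$. The normalized vector $T_i$ is the \emph{true preference type}. The sphere has dimension
\[
m=K-2,
\]
and $\sigma$ denotes its uniform probability measure.

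An ITR announces a set of possible statements and a lottery for each. The set $M\subseteq\Delta$ of these lotteries is its \emph{menu}, which we require to be nonempty and closed.

\begin{assumption}[Expected Utility]\label{ass:eu}
Each individual $i$ makes a statement whose lottery $p$ maximizes $\ip{T_i}{p}$ over the menu.
\end{assumption}

\begin{definition}
A map $\delta:\Sp\to\Delta$ is \emph{strategy-proof} if $\ip{u}{\delta(u)}\ge\ip{u}{\delta(u')}$ for all $u,u'\in\Sp$. The set of measurable strategy-proof maps is denoted by $\mathcal F$.
\end{definition}

Let $\delta_M(u)$ be a lottery that type $u$ chooses from $M$. The convex function $u\mapsto\max_{p\in M}\ip up$ is differentiable almost everywhere. Hence the choice is unique for $\sigma$-almost every $u$, and for such $u$ it is unchanged when $M$ is replaced by its convex hull. Each $\delta_M$ is strategy-proof. Conversely, each $\delta\in\mathcal F$ describes choices from the closed convex hull of its range. When $T_i$ has a density, the welfare
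\[
W(\delta)=\E\ip{Y_i}{\delta(T_i)}
\]
does not depend on how ties are broken, and its maximum over $\mathcal F$ is the highest welfare attainable by any ITR. This benchmark includes rules that ask only for a ranking, whether or not they induce truthful answers. Intensities can matter a great deal.

\begin{example}
Let $K=4$. Before normalization, half of the population has utilities close to $(6,5,2,0)$ and outcomes $(0,1,0,0)$. The other half has utilities close to $(6,3,2,0)$ and outcomes $(1,0,1,0)$. Everyone has the same ranking, so an assignment that depends only on the true ranking has welfare at most $1/2$. Now offer a choice between treatment 2 and an even lottery over treatments 1 and 3. The two groups separate, and welfare equals 1.
\end{example}

To define smoothness, fix an orthonormal basis $v_0,\dots,v_m$ of $V$. Radial projection of the faces of the cube $[-1,1]^{m+1}$ divides $\Sp$ into $2(m+1)$ \emph{charts}, each parametrized by $[-1,1]^m$. The H\"older norm of order $s>0$ is the maximum over charts of the usual one. It bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the highest of them.

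\begin{assumption}[Population]\label{ass:pop}
For given $s\ge0$ and $\Lambda\ge1$:
\begin{enumerate}
\item[(i)] (Bounded Outcome) $|Y_i(d)|\le1$ for every $d$.
\item[(ii)] (Bounded Density) $T_i$ has a density $f\le\Lambda$ with respect to $\sigma$.
\item[(iii)] (Smoothness) If $s>0$, each component of $\beta(u)=f(u)\E[Y_i\mid T_i=u]$ has H\"older norm of order $s$ at most $\Lambda$.
\end{enumerate}
\end{assumption}

Let $\mathcal P(s,\Lambda)$ be the class of such distributions. The class $\mathcal P(0,\Lambda)$ places no restriction on how outcomes depend on preferences. Throughout, $c$ and $C$ are positive constants that depend only on $K$, $s$, and $\Lambda$ and may change from line to line.

\subsection{Strategy-Proof Individualized Treatment Rules}

A small change in a menu can move some individuals to very different lotteries. The first lemma bounds this effect in mean square. For a convex menu $M$, let
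\[
M_t(u)=\Bigl\{p\in M:\ip up\ge\max_{p'\in M}\ip u{p'}-t\Bigr\}
\]
be the set of lotteries that are within $t$ of optimal for type $u$.

\begin{lemma}\label{lem:cap}
For every convex menu $M$ and every $t>0$, we have $\int(\diam M_t(u))^2\,d\sigma(u)\le Ct$.
\end{lemma}

This is an envelope form of the known square-root stability of gradients of convex functions (Chazal et al., 2010). If two convex menus are within Hausdorff distance $t$, applying it to the convex hull of their union shows that the induced choices differ by at most $C\sqrt t$ in $L^2(\sigma)$. Welfare is therefore continuous on the compact set of convex menus, and an optimal ITR exists. The envelope form also yields brackets.

\begin{lemma}\label{lem:entropy}
Let $K\ge3$ and $0<\epsilon\le1$. There are at most $\exp(C\epsilon^{-m})$ pairs $(\delta_j,w_j)$, with $\delta_j\in\mathcal F$, $0\le w_j\le2$, and $\|w_j\|_{L^2(\sigma)}\le\epsilon$, such that every $\delta\in\mathcal F$ satisfies $|\delta-\delta_j|\le w_j$ everywhere for some $j$.
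\end{lemma}

\section{Data-Dependent Choice of ITRs}\label{sec:data}

Draw $n$ individuals independently from $P$. An STR maps their data, possibly with independent randomization, to a rule $\widehat\delta\in\mathcal F$. Its \emph{maximum regret} is
\[
\sup_{P\in\mathcal P(s,\Lambda)}\E_P\Bigl[\max_{\delta\in\mathcal F}W(\delta)-W(\widehat\delta)\Bigr],
\]
and the \emph{minimax regret} is the infimum of this quantity over STRs. We consider data from the trial described below and, as an ideal benchmark, the \emph{complete data} $\{(T_i,Y_i)\}_{i=1}^n$.

\begin{theorem}\label{thm:main}
Fix $K\ge4$, $s\ge0$, and $\Lambda\ge1$, and suppose that Assumptions~\ref{ass:eu} and~\ref{ass:pop} hold. For all sufficiently large $n$, the minimax regret lies between $cr_n$ and $Cr_n$, where $r_n$ is given by \eqref{eq:rate}. This holds both for the trial data and for the complete data.
\end{theorem}

Trial data can be simulated from complete data, so the theorem follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}.

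\subsection{A Strictly Strategy-Proof Trial and Upper Bounds}

Each participant states a type $S_i\in\Sp$, knowing that the treatment $D_i$ will be drawn from
\[
\pi(S_i)=\bar p+\frac{S_i}{2K}.
\]
The expected utility of this statement is $\ip{T_i}{S_i}/(2K)$, so $S_i=T_i$ is uniquely optimal. Every treatment has probability at least $1/(2K)$. The trial records $(S_i,D_i,Y_i(D_i))$. Define the score $\Gamma_i\in\R^K$ by
\[
\Gamma_i(d)=\frac{1\{D_i=d\}Y_i(D_i)}{\pi_d(S_i)}.
\]
Then $|\Gamma_i|\le2K$ and $\E[\Gamma_i\mid T_i,Y_i]=Y_i$.

The first STR solves the linear program
\begin{equation}\label{eq:lp}
\max_{p_1,\dots,p_n\in\Delta}\ \frac1n\sum_{i=1}^n\ip{\Gamma_i}{p_i}
\quad\text{subject to}\quad\ip{S_i}{p_i-p_j}\ge0\ \text{ for all }i,j,
\end{equation}
and offers the population the menu $\{p_1,\dots,p_n\}$. The stated types are almost surely distinct, so the feasible vectors are exactly the values of strategy-proof rules at these types. Thus this STR maximizes $\widehat W(\delta)=n^{-1}\sum_i\ip{\Gamma_i}{\delta(S_i)}$ over $\mathcal F$.

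The second STR uses the smoothness $s>0$. Put $b=1/\lceil n^{1/(2s+m)}\rceil$ and divide each chart into $b^{-m}$ congruent cubes. Let $\Pi$ be the orthogonal projection, for Lebesgue measure in the charts, onto functions that are polynomials of degree less than $s$ on each cube. The \emph{smoothed STR} maximizes
\[
\widehat W_\Pi(\delta)=\frac1n\sum_{i=1}^n\ip{\Gamma_i}{(\Pi\delta)(S_i)}
\]
over $\mathcal F$. Only the objective is smoothed, so the chosen rule is exactly strategy-proof.

\begin{proposition}\label{prop:upper}
Suppose that Assumptions~\ref{ass:eu} and~\ref{ass:pop} hold, $K\ge4$, and $n\ge2$. If $K=4$ or $s=0$, the STR \eqref{eq:lp} has maximum regret at most $Cr_n$. If $K\ge5$ and $s>0$, the smoothed STR has maximum regret at most $Cr_n$.
\end{proposition}

For $K\ge5$ the proof rests on Lemma~\ref{lem:entropy}. For $K=4$ it needs the next inequality. Let $\B$ be the closed unit disc. A \emph{bump} is a 1-Lipschitz function on $\R^2$ that vanishes outside $\B$. For $g\in L^2(\R^2)$ and an invertible affine map $A$, write $g_A=|\det A|^{1/2}\,g\circ A$.

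\begin{lemma}\label{lem:key}
There is an absolute constant $C$ such that, for every $g\in L^2(\R^2)$,
\[
\sup_{A,\chi,\phi}\Bigl|\int g_A\,\chi\,\nabla\phi\Bigr|\le C\sup_{A,\chi}\Bigl|\int g_A\,\chi\Bigr|.
\]
Here $A$ ranges over invertible affine maps, $\chi$ over bumps, and $\phi$ over convex functions on $\R^2$ with $|\nabla\phi|\le1$ almost everywhere on $\{\chi\ne0\}$.
\end{lemma}

The idea is that $\nabla\phi$ is Lipschitz outside a small set. On most of that set it varies in essentially one direction, because its image has bounded area. Cutting such regions into strips and rescaling them reproduces the left-hand side with a small coefficient. In the application, $g$ is smoothed sampling noise. A single $A$ contributes $\sqrt{\log n/n}$, and a union bound over $A$ adds a term of the same order.

\subsection{Lower Bounds for All Experimental Designs}

The next bounds are stated for complete data. They therefore apply to any experiment, adaptive or not, whose records are generated from the sampled types, the sampled potential outcomes, and independent randomization.

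\begin{proposition}\label{prop:lower}
Let $K\ge4$, $s\ge0$, and $\Lambda\ge1$. For all sufficiently large $n$, every STR based on complete data has maximum regret at least $cr_n$. This holds even if $T_i$ is known to be uniformly distributed.
\end{proposition}

\begin{proposition}\label{prop:impossible}
Let $K\ge4$. For every $n$ and every STR based on complete data, there is a population with outcomes in $[-1,1]$ and absolutely continuous types at which the regret is at least $1/(16K)$.
\end{proposition}

\begin{remark}[Comparison of Convergence Rates]
For $K=3$, Lemma~\ref{lem:entropy} makes the integral in \eqref{eq:maximal} below finite, so \eqref{eq:lp} has regret $O(n^{-1/2})$ under our assumptions. The threshold is therefore exactly four treatments. It is also instructive to compare with $m$ observed covariates and unrestricted rules. There the usual rate, without a margin condition, is $n^{-s/(2s+m)}$ (Audibert and Tsybakov, 2007), and uniform learning fails without restrictions on the conditional means (Stoye, 2009). Strategic behavior can lower the attainable welfare, but for $K\ge5$ it raises the numerator of the exponent from $s$ to $s+1$.
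\end{remark}

\section{Conclusion}\label{sec:conclusion}

For each fixed number $K\ge4$ of treatments, we determined the order of the minimax regret of assignment by stated preferences, under expected utility maximization, bounded outcomes, and a bounded density of types. One strictly strategy-proof trial is rate optimal at every smoothness level.

The analysis has limits. The trial asks participants to choose exactly among a continuum of lotteries, and we have not studied coarser elicitation. The smoothed STR requires knowledge of $s$ and is not given as a finite linear program. Finally, we have not tracked how the constants depend on $K$ and $\Lambda$.

\appendix
\section{Proofs}\label{sec:proofs}

We identify $x\in\R^m$ with $\sum_{k=1}^mx_kv_k$. In the \emph{first chart}, $x\in[-1,1]^m$ represents the type $(v_0+x)/|v_0+x|$. The other charts are the same up to a signed permutation of the basis. In each chart, $\sigma$ has a smooth positive density $J$.

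If $\delta\in\mathcal F$ has menu $M$, then $\phi(x)=\max_{p\in M}\ip{v_0+x}p$ is convex and 1-Lipschitz on $\R^m$, with $|\phi(0)|\le1$. In the first chart,
\begin{equation}\label{eq:chart}
\delta(x)=\bar p+q(x)+\bigl(\phi(x)-\ip x{q(x)}\bigr)v_0,\qquad q(x)\in\partial\phi(x).
\end{equation}
We write $P_n$ for the empirical measure. Expectations of suprema may be read as outer expectations.

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Define $M_t(u)$ by the same formula for all $u\in V$. Fix a basis vector $v$ and a line $r\mapsto u+rv$, and put $h(r)=\max_{p\in M}\ip{u+rv}p$. Let $I(r)\subseteq[-1,1]$ be the interval of values of $\ip vp$ on $M_t(u+rv)$.

If $a\in I(r)$, then $h(r')\ge h(r)-t+a(r'-r)$ for all $r'$. That is, the convex function $h(r)-ar$ is within $t$ of its infimum at $r$. A convex function has total variation at most $2t$ on the interval where this holds. Hence, for every $a$,
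\[
\int1\{a\in I(r)\}\,|h'(r)-a|\,dr\le2t.
\]
Integrate over $a\in[-1,1]$ and use $\int_I|y-a|\,da\ge|I|^2/4$, which holds for every $y$. This gives $\int|I(r)|^2dr\le16t$. Integrating over the parallel lines that meet the unit ball and summing over the basis, we obtain $\int_{|u|\le1}(\diam M_t(u))^2du\le Ct$. The result follows because $M_t(u/|u|)\subseteq M_t(u)$ for $0<|u|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
By Bronshtein (1976), the compact convex subsets of a ball in $\R^{m+1}$ have Hausdorff metric entropy at most $Ct^{-m/2}$ at radius $t$. Take a $t$-net of convex menus of that size. Replace each member by its closed $t$-neighborhood in $\Delta$, and call the results $M^j$. Every convex menu $M$ is contained in some $M^j$ at Hausdorff distance at most $2t$ from it. Every choice of type $u$ from $M$ then belongs to $M^j_{2t}(u)$. Take $\delta_j=\delta_{M^j}$, $w_j(u)=\diam M^j_{2t}(u)$, and $t=c\epsilon^2$, and apply Lemma~\ref{lem:cap}.
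\end{proof}

The next two proofs use an elementary estimate. Let $\phi$ be convex and 1-Lipschitz on $\R^2$, let the measure $\mu$ be its distributional Laplacian, and let $B(z,r)$ denote a closed disc. For $|x-z|\le r$, $p\in\partial\phi(x)$, and $q\in\partial\phi(z)$,
\begin{equation}\label{eq:osc}
\mu(B(z,r))\le2\pi r,\qquad |p-q|\le\mu(B(z,4r))/r.
\end{equation}
Indeed, if $a(r)$ is the mean of $\phi$ on the circle of radius $r$ about $z$, then $a$ is convex and $\mu(B(z,r))=2\pi ra'_+(r)$. This gives the first bound. For the second, subtract an affine function so that $q=0$ and $\phi\ge\phi(z)=0$. Then $\phi(y)\ge\ip p{y-z}-r|p|$, which is at least $r|p|$ on a third of the circle of radius $4r$. Thus $\mu(B(z,4r))\ge2\pi a(4r)\ge r|p|$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Call the left supremum $R$ and the right supremum $L$. Since $\|g_A\|_2=\|g\|_2$, we have $R<\infty$. Note that $(g_A)_{A'}=g_{A\circ A'}$.

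If $\nabla\phi$ lies in a compact convex set almost everywhere on $\{\chi\ne0\}$, we may assume that all subgradients of $\phi$ on $\R^2$ lie in that set. To arrange this, replace $\phi$ by the supremum of its tangent planes at those points, which does not change it on $\{\chi\ne0\}$.

Fix $\epsilon\in(0,1)$ and a large $\lambda$. The constants below do not depend on either. Call a planar set \emph{thin} if it lies in a strip of width $3\epsilon$.

\emph{Step 1: thin images.} We show that if the gradient of $\phi$ on $\{\chi\ne0\}$ takes values in a thin subset of $\B$, then
\begin{equation}\label{eq:thin}
\Bigl|\int g_A\chi\nabla\phi\Bigr|\le C\epsilon^{1/4}R+C\epsilon^{-1/4}L.
\end{equation}
Rotate the coordinates and subtract a linear function, at a cost of at most $L$. We may then assume that $|\partial_1\phi|\le1$ and $|\partial_2\phi|\le3\epsilon$ on $\R^2$. Put $w=\sqrt\epsilon$. For integer $j$, let $c_j\in[-1,1]$ be the right derivative of $\phi(\cdot,0)$ at $jw$.

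For $|x_2|\le1$ we have $|\phi(x)-\phi(x_1,0)|\le3w^2$. Comparing $\partial_1\phi$ with forward and backward difference quotients of step $w$ gives
\[
c_{j-2}-6w\le\partial_1\phi(x)\le c_{j+2}+6w\qquad\text{if }|x_1-jw|\le w,\ |x_2|\le1.
\]
Define
\[
\eta_j(x)=(1-|x_1/w-j|)_+,\quad A_jy=(jw+2wy_1,\,2y_2),\quad\psi_j(y)=\frac{\phi(A_jy)}{2w}-c_jy_1.
\]
The functions $\eta_j$ sum to one, and $\frac14(\chi\eta_j)\circ A_j$ is a bump. Where this bump is nonzero, the convex function $\psi_j$ satisfies $|\nabla\psi_j|\le c_{j+2}-c_{j-2}+9w$. Moreover, $(\nabla\phi)\circ A_j=(c_j+\partial_1\psi_j,\;w\,\partial_2\psi_j)$ and $\det A_j=4w$. A change of variables yields
\[
\Bigl|\int g_A\chi\eta_j\nabla\phi\Bigr|\le8\sqrt w\,\bigl\{L+(c_{j+2}-c_{j-2}+9w)R\bigr\}.
\]
At most $5/w$ indices contribute, and $\sum_j(c_{j+2}-c_{j-2})\le8$. Summing proves \eqref{eq:thin}.

\emph{Step 2: images that are not thin.} Let $\psi$ be convex on $\R^2$, and suppose that $\partial\psi(\B)\subseteq\B$ is not thin. We show that
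\begin{equation}\label{eq:fat}
\bigl|\partial\psi(B(0,4/\epsilon))\bigr|\ge\pi\epsilon^2/4.
\end{equation}
The inradius of a planar convex body is at least a third of its width (Blaschke's inequality). So the convex hull of $\partial\psi(\B)$ contains a disc $B(q,\epsilon)$. Each $p\in\partial\psi(\B)$, and hence each $p$ in the hull, satisfies $\psi(x)\ge\psi(0)-2+\ip px$ for all $x$. Thus $\psi(x)\ge\psi(0)-2+\ip qx+\epsilon|x|$. For every $p\in B(q,\epsilon/2)$, the function $\psi(x)-\ip px$ therefore attains its minimum in $B(0,4/\epsilon)$. This proves \eqref{eq:fat}.

\emph{Step 3: decomposition.} Take any $A$, $\chi$, and $\phi$, with $\phi$ globally 1-Lipschitz, and let $\mu$ be its Laplacian. The set
\[
F=\{z\in2\B:\mu(B(z,r))\le\lambda r^2\text{ for all }r>0\}
\]
is closed. By \eqref{eq:osc}, only radii below $2\pi/\lambda\le1$ can violate its condition, and $\mu(3\B)\le6\pi$. The weak-type inequality for the Hardy--Littlewood maximal function gives $|2\B\setminus F|\le C/\lambda$. Again by \eqref{eq:osc}, $\phi$ is differentiable on $F$ and
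\begin{equation}\label{eq:lip}
|p-\nabla\phi(z)|\le16\lambda|x-z|\qquad\text{for }z\in F,\ x\in\R^2,\ p\in\partial\phi(x).
\end{equation}

We use the Whitney decomposition and extension theorem (Stein, 1970, Chapter VI, Sections 1--2). The complement of $F$ is a union of squares $Q$ with disjoint interiors, centers $x_Q$, and diameters $r_Q$, where $r_Q\le\operatorname{dist}(Q,F)\le4r_Q$. It carries a partition of unity $\eta_Q\ge0$, with $\eta_Q$ supported in $B(x_Q,r_Q)$ and $|\nabla\eta_Q|\le C/r_Q$. Let $z_Q$ be a point of $F$ nearest to $Q$. The function $G$ that equals $\nabla\phi$ on $F$ and $\sum_Q\eta_Q\nabla\phi(z_Q)$ elsewhere is bounded by one and is $C\lambda$-Lipschitz. Almost everywhere,
\begin{equation}\label{eq:decomp}
\chi\nabla\phi=\chi G+\sum_Q\chi\eta_Q\bigl(\nabla\phi-\nabla\phi(z_Q)\bigr).
\end{equation}
By dominated convergence we may integrate against $g_A$ term by term. The first term contributes at most $C\lambda L$.

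Keep only the squares with $\chi\eta_Q\not\equiv0$. For large $\lambda$, every point of $\B$ is within $C\lambda^{-1/2}$ of $F$, whereas $B(x_Q,r_Q)$ is at distance at least $r_Q/3$ from $F$. These squares therefore have $r_Q\le1/2$ and lie in $2\B\setminus F$. In particular, $\sum_Qr_Q^2\le C/\lambda$. Put
\[
A_Qy=x_Q+r_Qy,\qquad\phi_Q(y)=\frac{\phi(A_Qy)-r_Q\ip{\nabla\phi(z_Q)}y}{96\lambda r_Q^2}.
\]
Every point of $B(x_Q,r_Q)$ is within $6r_Q$ of $z_Q$, so \eqref{eq:lip} gives $\partial\phi_Q(\B)\subseteq\B$. Also, $(\chi\eta_Q)\circ A_Q$ is a fixed multiple of a bump $\chi_Q$. The contribution of $Q$ is thus at most
\[
C\lambda r_Q^2\,\Bigl|\int g_{A\circ A_Q}\,\chi_Q\nabla\phi_Q\Bigr|.
\]
By \eqref{eq:thin}, the squares for which $\partial\phi_Q(\B)$ is thin contribute at most $C\epsilon^{1/4}R+C\epsilon^{-1/4}L$ in total.

For the other squares, use the Monge--Amp\`ere measure $\omega(E)=|\partial\phi(E)|$. It is a Borel measure (Guti\'errez, 2001, Section 1.1), and its total mass is at most $\pi$. By \eqref{eq:fat}, $\omega(B(x_Q,4r_Q/\epsilon))\ge c\epsilon^2\lambda^2r_Q^2$. The maximal function of $\omega$ is therefore at least $c\epsilon^4\lambda^2$ on $Q$. By the weak-type inequality, these squares have total area at most $C\epsilon^{-4}\lambda^{-2}$, so they contribute at most $C\epsilon^{-4}\lambda^{-1}R$.

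Adding the contributions to \eqref{eq:decomp} and taking the supremum gives
\[
R\le C(\lambda+\epsilon^{-1/4})L+C(\epsilon^{1/4}+\epsilon^{-4}\lambda^{-1})R.
\]
Choose first $\epsilon$ and then $\lambda$ so that the coefficient of $R$ on the right is at most $1/2$. As $R$ is finite, $R\le CL$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The regret of a maximizer is at most twice the expected uniform error of its objective, so we bound that error. For a class $\mathcal G$ of functions bounded by $C$, van der Vaart and Wellner (1996, Theorem 2.14.2) give
\begin{equation}\label{eq:maximal}
\E\sup_{g\in\mathcal G}|(P_n-P)g|\le\frac C{\sqrt n}\int_0^C\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal G,L^2(P))}\,d\epsilon,
\end{equation}
where $N_{[\,]}$ is the bracketing number. In particular, if $m\ge3$, $0<a\le1$, and $\log N_{[\,]}(\epsilon)\le C\max(\epsilon,a)^{-m}$, the bound is $Ca^{1-m/2}n^{-1/2}$.

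\emph{Case 1: $K\ge5$ and $s=0$.} By Lemma~\ref{lem:entropy} and $f\le\Lambda$, the functions $\ip\Gamma{\delta(T)}$ have bracketing entropy at most $C\epsilon^{-m}$, with bounded endpoints $\ip\Gamma{\delta_j(T)}\pm2Kw_j(T)$. Let $a=n^{-1/m}$. For each function, choose a bracket containing it at every dyadic size between $a$ and one, and intersect these brackets. There are at most $\exp(Ca^{-m})$ intersections, each of size at most $2a$. Their endpoints lie in the original brackets, so the endpoints form a class with entropy at most $C\max(\epsilon,a)^{-m}$. Therefore
\[
\E\sup_{\delta\in\mathcal F}|\widehat W(\delta)-W(\delta)|\le2a+Ca^{1-m/2}n^{-1/2}\le Cn^{-1/m}.
\]

\emph{Case 2: $K\ge5$ and $s>0$.} Integrals and norms here refer to Lebesgue measure on the union of the charts. Let $\Pi_0$ average over the cubes. The Hessian of $\phi$ in \eqref{eq:chart} is a positive semidefinite matrix measure, and its trace has mass at most $C$ on the chart because $\phi$ is 1-Lipschitz. So $\delta$ has total variation at most $C$ in each chart, and the Poincar\'e inequality gives $\|\delta-\Pi_0\delta\|_1\le Cb$. Taylor's theorem gives $\|J\beta-\Pi(J\beta)\|_\infty\le Cb^s$. By orthogonality,
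\[
|W(\delta)-\E\widehat W_\Pi(\delta)|=\Bigl|\int\ip{J\beta-\Pi(J\beta)}{\delta-\Pi_0\delta}\Bigr|\le Cb^{s+1}.
\]

For the random error, take the rules $\delta_j$ of Lemma~\ref{lem:entropy} with $\epsilon=b$. The pointwise inequality $|\Pi g|\le C\Pi_0|g|$ shows that $\Pi$ preserves uniform bounds and bracket sizes up to a constant. Hence the finite class $\{\ip\Gamma{\Pi\delta_j(T)}\}$ has entropy at most $C\max(\epsilon,b)^{-m}$ and contributes $Cb^{1-m/2}n^{-1/2}$.

Let $\{e_l\}$ be an orthonormal basis of the range of $\Pi$; it has at most $Cb^{-m}$ elements. Every $\delta$ has a $j$ with $\|\delta-\delta_j\|_2\le Cb$, and then
\[
\bigl|(P_n-P)\ip\Gamma{\Pi(\delta-\delta_j)(T)}\bigr|\le Cb\Bigl(\sum_l\bigl|(P_n-P)\Gamma e_l(T)\bigr|^2\Bigr)^{1/2}.
\]
The right side does not depend on $\delta$, and its mean is at most $Cb^{1-m/2}n^{-1/2}$ because $f\le\Lambda$. The total error is $C(b^{s+1}+b^{1-m/2}n^{-1/2})\le Cr_n$.

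\emph{Case 3: $K=4$.} Write $r=r_n$. Symmetrize with independent uniform signs $\xi_i$, and split the sum among the six charts. Fix one chart, and let $X_i\in[-1,1]^2$ be the coordinates of the types that fall in it. By \eqref{eq:chart}, it suffices to show that, for
\[
\nu(G)=\frac1n\sum_i\xi_ia_iG(X_i),
\]
the quantities $|\nu(1)|$, $\sup|\nu(\phi)|$, and $\sup|\nu(q)|$ have means at most $Cr$. Here the $a_i\in[-1,1]$ depend only on the data, and the suprema are over the pairs $(\phi,q)$ in \eqref{eq:chart}.

First, for any fixed points $y_1,\dots,y_k\in[-1,1]^2$ with $k\le n$,
\begin{equation}\label{eq:akt}
\E_\xi\sup_G\Bigl|\sum_{i=1}^k\xi_ia_iG(y_i)\Bigr|\le C\sqrt{k\log n},
\end{equation}
where $G$ ranges over 2-Lipschitz functions bounded by 2. To see this, extend $G$ to a $2\pi$-periodic function with supremum and Lipschitz constant at most $C$. Multiplying its Fourier coefficients by $e^{-|l|^2/n}$ changes it uniformly by at most $Cn^{-1/2}$, and so changes the sum by at most $C\sqrt k$. Since $\sum_l(1+|l|^2)|\widehat G(l)|^2\le C$, the smoothed sum is at most
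\[
C\Bigl(\sum_{l\in\mathbb Z^2}\frac{e^{-2|l|^2/n}}{1+|l|^2}\Bigl|\sum_i\xi_ia_ie^{\sqrt{-1}\ip l{y_i}}\Bigr|^2\Bigr)^{1/2}.
\]
Its mean is at most $C\sqrt{k\log n}$. This proves \eqref{eq:akt} and handles $\nu(1)$ and $\nu(\phi)$.

Ellipses have VC dimension at most six. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-1/n$, all ellipses satisfy $P_n(E)\le2P(E)+C\log n/n$. By the density bound, on this event
\begin{equation}\label{eq:count}
\#\{i:X_i\in E\}\le Cn(|E|+r^2)\quad\text{for every ellipse }E.
\end{equation}

Now condition on the data; almost surely no three $X_i$ are collinear. Ellipses cut out at most $(n+1)^6$ index sets $I$. For each of them, let $Z_I$ be the supremum of $n|\nu(\chi\circ A^{-1})|$ over bumps $\chi$ and maps $A$ with $\{i:X_i\in A\B\}=I$.

If $|I|\ge3$, John's theorem provides affine coordinates in which the convex hull of $\{X_i:i\in I\}$ lies between $\frac12\B$ and $\B$. In these coordinates each admissible $A^{-1}$ maps $\frac12\B$ into $\B$, so $\chi\circ A^{-1}$ is 2-Lipschitz. Thus \eqref{eq:akt} gives $\E_\xi Z_I\le C\sqrt{|I|\log n}$. The same bound is trivial for $|I|\le2$. The variable $Z_I$ depends on $|I|$ signs, and each can change it by at most two. The bounded differences inequality and a union bound show that, with probability at least $1-1/n$, we have $Z_I\le C\sqrt{|I|\log n}$ for every $I$. Together with \eqref{eq:count}, this gives
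\begin{equation}\label{eq:ellipses}
|\nu(\chi\circ A^{-1})|\le Cr|\det A|^{1/2}\quad\text{for all bumps $\chi$ and all $A$ with }|\det A|\ge r^2.
\end{equation}

Work on the event where \eqref{eq:count} and \eqref{eq:ellipses} hold, and put
\[
g(x)=\frac1{n\pi r^2}\sum_i\xi_ia_i1\{|x-X_i|\le r\}.
\]
This function is supported in $3\B$, and $|g|\le C$ by \eqref{eq:count}. We claim that $|\int g\cdot(\chi\circ A^{-1})|\le Cr|\det A|^{1/2}$ for all $A$ and $\chi$. If $|\det A|\ge r^2$, average \eqref{eq:ellipses} over translations. Otherwise the integral is at most $C|\det A|$, which suffices. So the right-hand side in Lemma~\ref{lem:key} is at most $Cr$. Apply that lemma with $Ay=4y$, the bump $\min\{\frac14,(1-|y|)_+\}$, and the convex function $\phi(4y)/4$. It gives $|\int g\nabla\phi|\le Cr$ for every convex 1-Lipschitz $\phi$.

Finally, \eqref{eq:osc} and \eqref{eq:count} give
\[
\Bigl|\nu(q)-\int g\nabla\phi\Bigr|\le\frac1{nr}\sum_i\mu(B(X_i,4r))
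=\frac1{nr}\int_{6\B}\#\{i:|X_i-y|\le4r\}\,d\mu(y)\le Cr.
\]
Thus $\sup|\nu(q)|\le Cr$ outside an event of probability at most $2/n$. Since $|\nu(q)|\le1$ always, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $T_i$ be uniform and let $Y_i=Z_iv_1$ with $Z_i\in\{-1,1\}$. If $\E[Z_i\mid T_i]$ equals $g/J$ in the first chart and zero elsewhere, then $W(\delta)=\int g\,\ip{v_1}\delta\,dx$. For $g$ supported in $[-1,1]^m$, define
\[
H(g)=\max_{\delta\in\mathcal F}\int g\,\ip{v_1}\delta\,dx,\qquad
\|g\|_*=\sup\Bigl\{\int g\,\partial_1\psi:\|\psi\|_{W^{2,\infty}(\R^m)}\le1\Bigr\}.
\]
The functional $H$ is convex and positively homogeneous, and $0\le H(g)\le\|g\|_1$.

For $\psi$ as in this supremum, $\phi=c(m|x|^2\pm\psi)$ is convex. For small $c$, formula \eqref{eq:chart} with $q=\nabla\phi$ defines a lottery for every $x\in[-1,1]^m$. Offer these lotteries as a menu. Type $x$ values the lottery indexed by $y$ in proportion to $\phi(y)+\ip{x-y}{\nabla\phi(y)}$, which is largest at $y=x$. So this menu induces $\ip{v_1}\delta=\partial_1\phi$ on the chart. Using both signs gives $H(g)+H(-g)\ge2c\|g\|_*$. Hence, for a symmetric random $g$,
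\begin{equation}\label{eq:width}
\E H(g)\ge c\,\E\|g\|_*.
\end{equation}
Welfare is linear in $g$. If $\bar g$ is the posterior mean of $g$, the smallest prior-averaged regret of an STR is therefore
\begin{equation}\label{eq:bayes}
\E H(g)-\E H(\bar g).
\end{equation}

\emph{Case 1: $K\ge5$.} Let $b=1/\lceil n^{1/(2s+m)}\rceil$, and divide $[0,1]^m$ into the cubes $x_j+[0,b]^m$. Fix $\varphi\in C_c^\infty((0,1)^m)$ with $\|\partial_1\varphi\|_2=1$. The functions $e_j=b^{-m/2}(\partial_1\varphi)((\cdot-x_j)/b)$ are orthonormal. With independent uniform signs $\theta_j$, put
\[
g=\alpha\sum_j\theta_je_j,\qquad\alpha=\gamma b^{s+m/2}.
\]
For a small constant $\gamma>0$, we have $|g/J|\le1/2$, and all these populations belong to $\mathcal P(s,\Lambda)$. The constants below do not depend on $\gamma$. The test function $\psi=cb^2\sum_j\theta_j\varphi((\cdot-x_j)/b)$ and \eqref{eq:width} give
\[
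\E H(g)\ge c\alpha b^{1-m/2}.
\]

Let $B_k$ be the value of \eqref{eq:bayes} with $k$ observations. It is nonincreasing in $k$ and at most $\E H(g)$. If $n'$ is Poisson with mean $2n$, then $\Pr(n'<n)\le1/2$, and so
\[
B_n\ge\E B_{n'}-\tfrac12\E H(g)=\tfrac12\E H(g)-\E H(\bar g).
\]
Here $\bar g=\alpha\sum_j\bar\theta_je_j$ is the posterior mean from the Poisson sample. In that sample, different cubes have independent data. The $\bar\theta_j$ are therefore independent, symmetric, and bounded by one.

The mean $\E|\bar\theta_j|$ equals the total variation distance between the two possible laws of the data in cube $j$. Their Kullback--Leibler divergence is at most $Cn\alpha^2\le C\gamma^2$, so Pinsker's inequality gives $\E\bar\theta_j^2\le C\gamma$. By convexity, $\E\exp(\bar\theta_j^2/\kappa^2)\le1+C\gamma e^{1/\kappa^2}$. The $\bar\theta_j$ thus have sub-Gaussian norm at most $\kappa=(\log(1/(C\gamma)))^{-1/2}$.

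The vectors $(\int e_j\ip{v_1}\delta\,dx)_j$, for $\delta\in\mathcal F$, form a bounded set that contains zero. By Bessel's inequality and Lemma~\ref{lem:entropy}, its Euclidean metric entropy is at most $C\epsilon^{-m}$. Apply Dudley's entropy bound to a $b$-net and the Cauchy--Schwarz inequality to the remainder. As $m\ge3$,
\[
\E H(\bar g)\le C\alpha\kappa\Bigl(\int_0^C\max(\epsilon,b)^{-m/2}d\epsilon+b\cdot b^{-m/2}\Bigr)\le C\kappa\alpha b^{1-m/2}.
\]
Since $\kappa\to0$ as $\gamma\to0$, a small fixed $\gamma$ gives $B_n\ge c\gamma b^{s+1}$, which is of order $r_n$.

\emph{Case 2: $K=4$.} Let $N=\lfloor n^{1/(4s+16)}\rfloor$, and let $k$ range over integer pairs with $1\le k_2\le k_1\le N$. Fix a nonzero $\zeta\in C_c^\infty((-1,1)^2)$ with $\zeta\ge0$. With independent standard normal coefficients $\theta=(\theta_k,\theta'_k)_k$, put
\[
\Xi(x)=\sum_k\bigl(\theta_k\cos\ip kx+\theta'_k\sin\ip kx\bigr),\qquad g=n^{-1/2}\zeta\,\Xi.
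\]

We first show that
\begin{equation}\label{eq:gauss}
\E H(g)\ge c\sqrt{\log n/n}.
\end{equation}
Let $\tau^2=\sum_kk_1^{-2}\ge\log N$, and set
\[
z(x)=\sum_kk_1^{-3}\bigl(\theta_k\sin\ip kx-\theta'_k\cos\ip kx\bigr).
\]
Let $\psi^*$ be $z$ times a fixed smooth compactly supported function that equals one on $[-1,1]^2$, and put $U=\|\psi^*\|_{W^{2,4}}$. The derivatives of $z$ of order at most two are centered Gaussian with variance at most $\tau^2$. Hence $\E U^4\le C\tau^4$.

Consider the functional $\ell(\psi)=\int\zeta\,\Xi\,\partial_1\psi$. Since $\E[\Xi\,\partial_1z]=\tau^2$ at every point, $\E\ell(\psi^*)=\tau^2\int\zeta$. Since $\Xi=-\partial_1^3z$, we also have $\ell(\psi)=\int\partial_1^2z\;\partial_1(\zeta\partial_1\psi)$. So the norm of $\ell$ on $W^{2,4/3}(\R^2)$ is at most $CU$, while its norm on $W^{2,\infty}(\R^2)$ is $\|\zeta\Xi\|_*$. The real interpolation identity
\[
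\bigl(W^{2,4/3}(\R^2),W^{2,\infty}(\R^2)\bigr)_{1/3,\,2}=W^{2,2}(\R^2)
\]
(DeVore and Scherer, 1979) bounds its norm on $W^{2,2}$ by $CU^{2/3}\|\zeta\Xi\|_*^{1/3}$. As $\|\psi^*\|_{W^{2,2}}\le CU$, H\"older's inequality yields
\[
c\tau^2\le C\,\E\bigl[U^{5/3}\|\zeta\Xi\|_*^{1/3}\bigr]\le C\tau^{5/3}\bigl(\E\|\zeta\Xi\|_*\bigr)^{1/3}.
\]
Thus $\E\|\zeta\Xi\|_*\ge c\tau$, and \eqref{eq:width} gives \eqref{eq:gauss}.

Next we define the populations. Let $Z_i^*$ be $(g/J)(T_i)$ plus an independent standard normal error, with $g/J$ taken as zero outside the first chart. Let $Z_i$ be the sign of $Z_i^*$. Then $\E[Z_i\mid T_i,\theta]=2\Phi(g/J)-1$, where $\Phi$ is the standard normal distribution function.

Suppose that all coefficients are at most $N$ in absolute value. Then the derivatives of $g$ up to order $\lceil s\rceil$ are bounded by $Cn^{-1/2}N^{s+4}\le Cn^{-1/4}$. For large $n$, the population belongs to $\mathcal P(s,\Lambda)$, and uniformly in $\delta$,
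\[
W(\delta)=\sqrt{2/\pi}\int g\,\ip{v_1}\delta\,dx+O(n^{-3/4}).
\]
The complementary event has probability at most $4N^2e^{-N^2/2}$, so its contribution to $\E\|g\|_1$ is $o(n^{-1})$. Revealing the $Z_i^*$ can only help the policymaker. Hence the maximum regret is at least
\[
\sqrt{2/\pi}\,\bigl(\E H(g)-\E H(\bar g)\bigr)-O(n^{-3/4}),
\]
where $\bar g$ is the posterior mean given $\{(T_i,Z_i^*)\}_{i=1}^n$ under the untruncated Gaussian prior.

Given the types, these data follow a Gaussian linear model with Gram matrix $\Sigma=n^{-1}\sum_iw(T_i)w(T_i)^\top$. Here $w$ lists the trigonometric functions multiplied by $\zeta/J$ and vanishes outside the first chart. Orthogonality of the trigonometric functions on $[-\pi,\pi]^2$ gives $\|\E\Sigma\|\le C$. Summing the variances of the entries gives $\E\|\Sigma-\E\Sigma\|^2\le CN^4/n\le C$. Thus $\rho=(\|\Sigma\|/(1+\|\Sigma\|))^{1/2}$ satisfies $\E\rho\le1-c$.

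Given the types, the posterior mean $\bar\theta$ is centered Gaussian with covariance $\Sigma(I+\Sigma)^{-1}\preceq\rho^2I$. Adding an independent centered Gaussian vector to it produces the law of $\rho\theta$. By Jensen's inequality and the homogeneity of $H$,
\[
\E H(\bar g)\le(\E\rho)\,\E H(g)\le(1-c)\,\E H(g).
\]
Together with \eqref{eq:gauss}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:impossible}]
We use the classical fact that convex sets shatter points in convex position. Since $m\ge2$, for any $N$ there are distinct $z_1,\dots,z_N\in\R^m$ of length $1/2$. Choose $t\in(0,1/4)$ with $\ip{z_j}{z_k}<t$ for $j\ne k$, and define the lotteries $p_j=\bar p+(z_j-tv_0)/K$. In the first chart, a type close enough to $z_j$ strictly prefers $p_j$ to $\bar p$, and strictly prefers $\bar p$ to every other $p_k$.

Spread mass $1/N$ uniformly over each of $N$ small disjoint balls of such types. Give the individuals in ball $j$ the outcome vector $\theta_jz_j\in V$, where the $\theta_j$ are independent uniform signs. The menu $\{\bar p\}\cup\{p_j:\theta_j=1\}$ has average welfare $1/(8K)$. A sample reveals at most $n$ signs, and the other signs have conditional mean zero. So any STR has average welfare at most $n/N$. Taking $N=16Kn$ proves the claim.
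\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acerbi, E., \& Fusco, N. (1984). Semicontinuity problems in the calculus of variations. \emph{Archive for Rational Mechanics and Analysis}, 86.

Ajtai, M., Koml\'os, J., \& Tusn\'ady, G. (1984). On optimal matchings. \emph{Combinatorica}, 4.

Ambrosio, L., Stra, F., \& Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probability Theory and Related Fields}, 173.

Audibert, J.-Y., \& Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35.

Balcan, M.-F., \& Beyhaghi, H. (2023). New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700.

Bobkov, S. G., \& Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Annals of Applied Probability}, 31.

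Boucheron, S., Bousquet, O., \& Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17.

Chazal, F., Cohen-Steiner, D., \& M\'erigot, Q. (2010). Boundary measures for geometric inference. \emph{Foundations of Computational Mathematics}, 10.

DeVore, R., \& Scherer, K. (1979). Interpolation of linear operators on Sobolev spaces. \emph{Annals of Mathematics}, 109.

Dughmi, S., Han, L., \& Nisan, N. (2014). Sampling and representation complexity of revenue maximization. \emph{Proceedings of WINE}.

Guti\'errez, C. E. (2001). \emph{The Monge--Amp\`ere Equation}. Birkh\"auser.

Kaji, T. (2026). A LATE-targeting experimental design for multi-arm RCTs. arXiv:2610.25667.

Kido, D. (2023). Incorporating preferences into treatment assignment problems. arXiv:2311.08963.

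Kitagawa, T., \& Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86.

Kleiner, A. (2022). Optimal delegation in a multidimensional world. arXiv:2208.11835.

Lahr, P., \& Niemeyer, A. (2024). Extreme points in multi-dimensional screening. arXiv:2412.00649.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica}, 72.

Munro, E. (2020). Treatment allocation with strategic agents. arXiv:2011.06528.

Niles-Weed, J., \& Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Annals of Statistics}, 50.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{Journal of Econometrics}, 151.

van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

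Zhou, Z., Athey, S., \& Wager, S. (2023). Offline multi-action policy learning: Generalization and optimization. \emph{Operations Research}, 71.

\endgroup
\end{document}
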